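\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\ball}[1]{\mathbb{B}_{#1}(\bar{x})}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ncone}[1]{N^{\mathrm{prox}}_{#1|\Lambda}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\title{A direct proof of linear convergence for a relaxation\\ of the Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Thao's theorem on the local linear convergence of the algorithm $T_\lambda$, which interpolates between alternating projections and the Douglas--Rachford algorithm, for two sufficiently regular closed sets that meet transversally.
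Earlier proofs combine almost averagedness of the operator with an error bound for the distance to the intersection.
We instead compare two consecutive steps and show that an explicit quadratic form, equivalent to the squared step length, contracts.
The error bound is not needed, and follows as a consequence.
The hypothesis also becomes weaker: if $\theta$ is the transversality constant, the regularity constant of the sets may be of order $(1-\theta)^{3/2}$ rather than $(1-\theta)^2$.

\medskip\noindent
\textbf{Keywords} Douglas--Rachford algorithm $\cdot$ nonconvex feasibility $\cdot$ linear convergence $\cdot$ transversality $\cdot$ Lyapunov function
\end{abstract}

\section{Introduction}\label{s:intro}

Local linear convergence of Douglas--Rachford (DR) type methods for two nonconvex sets $A$ and $B$ is usually proved by tracking the distance from the iterates to $A\cap B$.
This is the approach of Hesse and Luke \cite{HesLuk13} and Phan \cite{Pha16} for DR, of Thao \cite{Tha18} for the relaxation $T_\lambda$, and of Dao and Phan \cite{DaoPha18,DaoPha19} for a larger family containing $T_\lambda$; an abstract version is given in \cite{LukThaTam18}.
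It has two parts:
1) almost averagedness of the operator, obtained from estimates for projectors and rules for their relaxations and compositions, and
2) a bound for the distance to $A\cap B$ in terms of the step length.
For transversal sets the second part rests on a separate theorem of variational analysis, that transversality implies subtransversality \cite{Kru06}.

This paper proves the main convergence theorem for $T_\lambda$ \cite[Theorem 4]{Tha18}\footnote{Statements of \cite{Tha18} are numbered as in the arXiv version of September 2017.} without the calculus of almost averaged mappings and without subtransversality.
Every step of $T_\lambda$ is, up to sign, the sum of a normal $u$ to $B$ and a normal $v$ to $A$.
With $\theta$ denoting the transversality constant, we show that
\[
\norm{u+v}^2+\frac{(1-\theta)^2}{4}\left(\norm{u}^2-\norm{v}^2\right)
\]
shrinks by a fixed factor from one step to the next, and convergence follows by summing a geometric series.
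The proof consists of expanding and completing squares, and it invokes no result from the literature.

The closest precedent is the analysis of alternating projections by Lewis, Luke and Malick \cite{LewLukMal09} (see also \cite[Section 2]{DruLew18}), from which we take the plan of proving geometric decay of the steps directly.
Their argument concerns the triangle formed by three successive projections and uses that each is a projection of the previous one, which is no longer so when $\lambda>0$.
We start instead from the computation behind the classical fact that, for convex problems, the steps of DR do not increase in length \cite{HeYua15,LioMer79}.
Forming a quadratic Lyapunov function from weighted inequalities between consecutive iterates is a familiar device for first-order methods \cite{LesRecPac16}, and Lyapunov functions of a different kind have been used for DR on special nonconvex sets \cite{DaoTam17}.
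The contraction estimate proved here appears to be new.

Section \ref{s:notation} fixes the notation and the assumptions.
Section \ref{s:two steps} contains the contraction estimate (Proposition \ref{p:contraction}).
In Section \ref{s:feasibility} we deduce linear convergence (Theorem \ref{t:main}) and check that it covers the whole range of constants in Thao's theorem (Corollary \ref{c:Thao}).

\section{Notation and preliminary results}\label{s:notation}

Throughout, $A$ and $B$ are closed subsets of a Euclidean space $\Ebb$, $\bar x\in A\cap B$, $\Lambda:=\aff(A\cup B)$ and $\lambda\in[0,1]$.
We write $\ball{\delta}$ for the open ball of radius $\delta$ about $\bar x$, and $P_Cx$ for the set of points of a closed set $C$ nearest to $x$.
The \emph{$\Lambda$-proximal normal cone} to $C$ at $z\in C$ is
\[
\ncone{C}(z):=\{t(x-z)\mid t\ge0,\ x\in\Lambda,\ z\in P_Cx\}.
\]
Following \cite{BauLukPhaWan13,HesLuk13}, we call $C$ \emph{$(\varepsilon,\delta)$-regular at $\bar x$ relative to $\Lambda$} if
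\begin{equation}\label{e:regular}
\ip{w}{z'-z}\le\varepsilon\norm{w}\,\norm{z'-z}
\qquad\forall\, z,z'\in C\cap\ball{\delta},\ w\in\ncone{C}(z).
\end{equation}
Plain \emph{$(\varepsilon,\delta)$-regularity} is the stronger property with $\Ebb$ in place of $\Lambda$.
A sequence $(x_k)$ converges \emph{R-linearly} to $\tilde x$ if $\norm{x_k-\tilde x}\le Mc^k$ for some $M\ge0$, some $c\in[0,1)$ and all $k$.

\begin{assumption}\label{a:main}
The numbers $\theta\in[0,1)$, $\varepsilon\ge0$ and $\delta>0$ satisfy the following.
\begin{enumerate}[(i)]
\item $A$ and $B$ are $(\varepsilon,\delta)$-regular at $\bar x$ relative to $\Lambda$.
\item For all $a\in A\cap\ball{\delta}$, $b\in B\cap\ball{\delta}$, $u\in\ncone{B}(b)$ and $v\in\ncone{A}(a)$,
\begin{equation}\label{e:angle}
\ip{u}{v}\ge-\theta\norm{u}\,\norm{v}.
\end{equation}
\item $40\varepsilon^2<(1-\theta)^3$.
\end{enumerate}
\end{assumption}

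We set $\tau:=1-\theta\in(0,1]$.
As in \cite[Lemma 4.2]{Pha16}, expanding the square and applying the transversality condition \eqref{e:angle} gives
\begin{equation}\label{e:transversal}
\norm{u+v}^2\ge\tau\left(\norm{u}^2+\norm{v}^2\right).
\end{equation}

The operator studied in \cite{Tha18} is
\[
T_\lambda:=P_A\big((1+\lambda)P_B-\lambda\Id\big)-\lambda(P_B-\Id),
\]
with the same projection on $B$ used in both places.
Thus a \emph{step} from $x$ to $x^+\in T_\lambda x$ consists of
\[
b\in P_Bx,\quad u:=x-b,\quad y:=b-\lambda u,\quad a\in P_Ay,\quad v:=y-a,\quad x^+:=a+\lambda u.
\]
These definitions give
\begin{equation}\label{e:step}
x^+=b-v,\qquad x-x^+=u+v,\qquad b-a=\lambda u+v.
\end{equation}

The first lemma says that Assumption \ref{a:main} applies to every step starting in
\[
U:=\Lambda\cap\ball{\delta/6}.
\]

\begin{lemma}\label{l:local}
For a step from $x\in U$ we have $a,b\in\ball{\delta}$, $u\in\ncone{B}(b)$, $v\in\ncone{A}(a)$, $x^+\in\Lambda$ and $\norm{x-x^+}\le4\norm{x-\bar x}$.
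\end{lemma}

\begin{proof}
The points $y$ and $x^+$ are affine combinations of $x,a,b\in\Lambda$, so they lie in $\Lambda$, and $u$, $v$ belong to the stated cones.
Let $\rho:=\norm{x-\bar x}$.
As $\bar x\in B$, we have $\norm{u}\le\rho$, so $\norm{b-\bar x}\le2\rho$ and $\norm{y-\bar x}\le3\rho$.
As $\bar x\in A$, we have $\norm{v}\le3\rho$, so $\norm{a-\bar x}\le6\rho<\delta$ and $\norm{u+v}\le4\rho$.
\end{proof}

The second lemma is needed only for starting points outside $\Lambda$.

\begin{lemma}\label{l:affine}
If $n$ is orthogonal to $\Lambda-\bar x$, then $T_\lambda(x+n)=T_\lambda x+\lambda n$ for all $x\in\Ebb$.
\end{lemma}

\begin{proof}
Adding a multiple of $n$ to a point changes its squared distances to all points of $\Lambda$ by the same amount, and so does not change its projections on $A$ or $B$.
Hence $x$ and $x+n$ admit the same choices of $b$ and $a$, while $x^+=a+\lambda(x-b)$ changes by $\lambda n$.
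\end{proof}

Lemma \ref{l:affine} is the affine reduction of \cite[Section 3]{Pha16} and \cite[Lemma 2.10]{DaoPha18}.

\section{$T_\lambda$ along two consecutive steps}\label{s:two steps}

Assumption \ref{a:main} is in force in this section.
To a step from $x\in U$ we attach the number
\[
V:=\norm{u+v}^2+\frac{\tau^2}{4}\left(\norm{u}^2-\norm{v}^2\right).
\]
By \eqref{e:transversal}, the second term is at most a quarter of the first in absolute value, so that
\begin{equation}\label{e:V equivalent}
\tfrac34\norm{x-x^+}^2\le V\le\tfrac54\norm{x-x^+}^2.
\end{equation}
Let $a^+,b^+,u^+,v^+,V^+$ belong to a following step, which starts at $x^+$, and put
\[
p:=b-b^+,\qquad q:=a-a^+,\qquad r:=p-q.
\]
Since $b-v=x^+=b^++u^+$ and $r=(b-a)-(b^+-a^+)$, we get from \eqref{e:step} that
\begin{equation}\label{e:chords}
p=u^++v,\qquad r=\lambda(u-u^+)+(v-v^+).
\end{equation}

The idea is easiest to see for convex sets.
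There, by \eqref{e:first} below, the second step is shorter than the first unless the chords $p$ and $q$ coincide and are orthogonal to both $u^+$ and $v$.
In that case $p=u^++v$ is orthogonal to itself, and transversality forces $u^+=v=0$.
The next proposition is a quantitative form of this observation.

\begin{proposition}[contraction of $V$]\label{p:contraction}
If $x,x^+\in U$, then $V^+\le c^2V$, where
\begin{equation}\label{e:rate}
c:=\sqrt{1-\frac{\tau^3-40\varepsilon^2}{10\tau}}\in(0,1).
\end{equation}
\end{proposition}

\begin{proof}
Let $D:=\norm{u+v}^2-\norm{u^++v^+}^2$, $s:=u-u^+$ and $t:=v-v^+$.
Using \eqref{e:chords}, then $p=q+r$, and finally $\norm{r-t}=\lambda\norm{s}\le\norm{s}$, we have
\begin{align}
D&=\norm{p+s}^2-\norm{p-t}^2\notag\\
&=2\ip{s}{p}+2\ip{t}{q}+\norm{r}^2+\norm{s}^2-\norm{r-t}^2\notag\\
&\ge2\ip{u-u^+}{p}+2\ip{v-v^+}{q}+\norm{r}^2.\label{e:first}
\end{align}

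\emph{Transversality.}
We claim that
\begin{equation}\label{e:second}
\norm{r}^2+2\tau\big(\ip{u^+}{p}+\ip{v}{q}\big)\ge\tau\norm{p}^2+\frac{\tau}{2}\norm{q}^2.
\end{equation}
Let $d:=u^+-v$.
By the parallelogram law, \eqref{e:transversal} for the pair $u^+,v$ reads $(2-\tau)\norm{p}^2\ge\tau\norm{d}^2$.
After substituting $q=p-r$ and using $p=u^++v$, twice the difference of the two sides of \eqref{e:second} becomes
\[
(2-\tau)\norm{r}^2+2\tau\ip{d}{r}+\tau\norm{p}^2\ \ge\ \frac{\norm{(2-\tau)r+\tau d}^2}{2-\tau}\ \ge\ 0,
\]
which proves the claim.
Inserting \eqref{e:second} in \eqref{e:first} gives
\[
D\ge\tau\norm{p}^2+\frac\tau2\norm{q}^2
+2\ip{u}{p}+2(1+\tau)\ip{u^+}{-p}+2(1-\tau)\ip{v}{q}+2\ip{v^+}{-q}.
\]

\emph{Regularity.}
Each of these four inner products has the form $\ip{w}{z-z'}$ with $w,z,z'$ as in \eqref{e:regular}, and so is at least $-\varepsilon\norm{w}\,\norm{z-z'}$.
With $X:=\norm{u}+2\norm{u^+}$ and $Y:=\norm{v}+\norm{v^+}$, it follows that
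\[
D\ge\tau\norm{p}^2+\frac\tau2\norm{q}^2-2\varepsilon X\norm{p}-2\varepsilon Y\norm{q}
\ge\frac\tau2\norm{p}^2-\frac{2\varepsilon^2}{\tau}\left(X^2+Y^2\right),
\]
where we completed the squares in $\norm{p}$ and $\norm{q}$.
Put $\sigma:=\norm{u}^2+\norm{v}^2+\norm{u^+}^2+\norm{v^+}^2$.
The Cauchy--Schwarz inequality gives $X^2+Y^2\le5\sigma$, and applying \eqref{e:transversal} to $p=u^++v$ we obtain
\[
D\ge\frac{\tau^2}{2}\left(\norm{u^+}^2+\norm{v}^2\right)-\frac{10\varepsilon^2}{\tau}\,\sigma.
\]

The gain on the right involves only two of the four normals.
The second term of $V$ spreads it over all four:
\[
V-V^+=D+\frac{\tau^2}{4}\left(\norm{u}^2-\norm{v}^2-\norm{u^+}^2+\norm{v^+}^2\right)
\ge\left(\frac{\tau^2}{4}-\frac{10\varepsilon^2}{\tau}\right)\sigma=\frac52(1-c^2)\,\sigma.
\]
Since $\sigma\ge\frac12\norm{u+v}^2\ge\frac25V$ by \eqref{e:V equivalent}, this yields $V^+\le c^2V$.
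\end{proof}

Regularity was applied here only between consecutive projections, $a,a^+$ and $b,b^+$.
In \cite{DaoPha18,HesLuk13,Pha16,Tha18} it is applied between a projection and a point of $A\cap B$, which is why those proofs have to estimate how far away that point is.

\section{Application to feasibility}\label{s:feasibility}

It remains to add up the steps.

\begin{theorem}[linear convergence of $T_\lambda$]\label{t:main}
Let Assumption \ref{a:main} hold, let $c$ be given by \eqref{e:rate}, and let $x_{k+1}\in T_\lambda x_k$ for all $k\ge0$, with $\norm{x_0-\bar x}<(1-c)\delta/54$.
\begin{enumerate}[(i)]
\item If $x_0\in\Lambda$, then there is $\tilde x\in A\cap B$ such that
\begin{equation}\label{e:estimate}
\norm{x_k-\tilde x}\le\frac{2c^k}{1-c}\norm{x_0-x_1}\qquad\forall k\ge0.
\end{equation}
\item In general, let $n:=x_0-P_\Lambda x_0$.
There is $\tilde x\in A\cap B$ such that $(x_k)$ converges R-linearly to $\tilde x$ if $\lambda<1$, and to $\tilde x+n$ if $\lambda=1$.
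\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $a_k,b_k,u_k,v_k,V_k$ belong to the step from $x_k$ to $x_{k+1}$.
Suppose that $x_0,\dots,x_k\in U$, as is the case for $k=0$.
Proposition \ref{p:contraction} gives $V_j\le c^{2j}V_0$ for $j\le k$, and hence, by \eqref{e:V equivalent},
\begin{equation}\label{e:steps decay}
\norm{x_j-x_{j+1}}\le2c^j\norm{x_0-x_1}.
\end{equation}
By Lemma \ref{l:local}, $x_{k+1}\in\Lambda$ and
\[
\norm{x_{k+1}-\bar x}\le\norm{x_0-\bar x}+\frac{2}{1-c}\norm{x_0-x_1}\le\frac{9}{1-c}\norm{x_0-\bar x}<\frac\delta6.
\]
By induction, all iterates lie in $U$ and \eqref{e:steps decay} holds for all $j$.
Therefore $(x_k)$ has a limit $\tilde x$, and \eqref{e:estimate} holds.
Since $u_k+v_k=x_k-x_{k+1}\to0$, inequality \eqref{e:transversal} gives $u_k\to0$ and $v_k\to0$.
So $b_k=x_k-u_k$ and $a_k=x_{k+1}-\lambda u_k$ both tend to $\tilde x$, which lies in $A\cap B$ because the sets are closed.

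(ii) Put $x_k':=x_k-\lambda^kn$, with $\lambda^0:=1$.
Lemma \ref{l:affine} shows that $x_{k+1}'\in T_\lambda x_k'$.
As $x_0'=P_\Lambda x_0$ is no farther from $\bar x$ than $x_0$ is, part (i) applies to $(x_k')$, and the assertion follows from $x_k=x_k'+\lambda^kn$.
\end{proof}

We finish by recovering Thao's theorem with its original constants.
In the terminology of \cite{Tha18}, $\{A,B\}$ is \emph{transversal at $\bar x$ relative to $\Lambda$ with constant $\bar\theta<1$} if, for every $\theta>\bar\theta$, condition (ii) of Assumption \ref{a:main} holds with some $\delta>0$.

\begin{corollary}[{\cite[Theorem 4]{Tha18}}]\label{c:Thao}
Let $\{A,B\}$ be transversal at $\bar x$ relative to $\Lambda$ with constant $\bar\theta<1$, and let $\theta\in(\bar\theta,1)$.
Let $A$ and $B$ be $(\varepsilon,\delta)$-regular at $\bar x$ with $\tilde\varepsilon<(1+\lambda)\kappa^2/2$, where
\[
\tilde\varepsilon:=2(2\varepsilon+2\varepsilon^2)+(1+\lambda)(2\varepsilon+2\varepsilon^2)^2,
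\qquad
\kappa:=\frac{(1-\theta)\sqrt{1+\theta}}{\sqrt2\,\max\big\{1,\lambda+\sqrt{1-\theta^2}\big\}}.
\]
If $x_0$ is close enough to $\bar x$, and $x_0\in\Lambda$ in the case $\lambda=1$, then every sequence $x_{k+1}\in T_\lambda x_k$ converges R-linearly to a point of $A\cap B$.
\end{corollary}

\begin{proof}
After decreasing $\delta$, conditions (i) and (ii) of Assumption \ref{a:main} hold.
Moreover,
\[
8\varepsilon\le2\tilde\varepsilon<2\kappa^2\le(1-\theta)^2(1+\theta).
\]
We use that $(1-t)(1+t)^2\le\frac{32}{27}$ on $[0,1]$.
If $\theta\ge0$, then
\[
40\varepsilon^2<\tfrac58(1-\theta)^4(1+\theta)^2\le\tfrac{20}{27}(1-\theta)^3,
\]
which gives condition (iii).
If $\theta<0$, then $\varepsilon<\frac4{27}$, so $40\varepsilon^2<1$ and Assumption \ref{a:main} holds with $0$ in place of $\theta$.
In both cases Theorem \ref{t:main} applies.
\end{proof}

\begin{remark}[starting points]
The requirement $x_0\in\Lambda$ for $\lambda=1$ is not written in \cite[Theorem 4]{Tha18}, but the proof given there uses that the iterates lie in $\Lambda$, and the statement is false without it.
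For example, two coordinate axes of $\mathbb{R}^3$ satisfy the hypotheses with $\varepsilon=\bar\theta=0$, and DR fixes every point of the third axis; compare \cite[Theorem 4.7 and Example 4.9]{Pha16}.
Theorem \ref{t:main}(ii) shows that for $\lambda=1$ the limit lies in $A\cap B$ exactly when $x_0\in\Lambda$, and that no restriction is needed for $\lambda<1$.
\end{remark}

\begin{remark}[constants]
The hypothesis of Corollary \ref{c:Thao} forces $\varepsilon<(1-\theta)^2/4$, whereas Theorem \ref{t:main} allows every $\varepsilon<(1-\theta)^{3/2}/\sqrt{40}$, for all $\lambda\in[0,1]$.
No rate is specified in \cite[Theorem 4]{Tha18}, and we have not optimized \eqref{e:rate}.
The rate $\sqrt{1+\tilde\varepsilon-(1+\lambda)\kappa^2/2}$ that can be read from the proof in \cite{Tha18} can be smaller than \eqref{e:rate} for small $\varepsilon$, and is larger when $\varepsilon$ is near the end of the range allowed there.
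\end{remark}

\begin{remark}[the error bound as a consequence]
Under Assumption \ref{a:main}, estimate \eqref{e:estimate} with $k=0$ gives
\[
\dist(x,A\cap B)\le\frac{2}{1-c}\norm{x-x^+}
\]
for all $x\in\Lambda$ near $\bar x$ and all $x^+\in T_\lambda x$.
Up to the constant, this is the error bound on which the earlier proofs rely.
For $\lambda=0$ we have $\norm{x-x^+}\le\dist(x,A)+2\dist(x,B)$, so subtransversality of $\{A,B\}$ at $\bar x$ relative to $\Lambda$ follows as well.
\end{remark}

\end{document}
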